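# A short proof of the posterior rate of convergence for composite quantile regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Arnroth and Jin (2025) obtained the Hellinger posterior rate $n^{-1/2}\log n$ for Bayesian composite quantile regression when the errors follow a finite mixture of asymmetric Laplace densities. We give a short, self-contained proof that uses neither tests nor Kullback–Leibler neighborhoods. For a correctly specified model with bounded covariates, it needs only polynomial prior mass near the truth, an exponential prior tail for the number of components, and polynomial prior tails for the intercepts, slopes, scale and inverse scale. These conditions follow from the original assumptions once the slope prior is required to have polynomial mass near the true slope. Some requirement of this kind is necessary, although the original statement lists none. With the same proviso, the method also recovers their theorem on Dirichlet process mixtures, with a smaller logarithmic factor.

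**KEYWORDS** Posterior contraction; composite quantile regression; asymmetric Laplace mixtures; total variation

## 1. Introduction

Quantile regression estimates a conditional quantile by minimizing the check loss $\rho_\tau(y)=y\{\tau-1(y\le0)\}$. Composite quantile regression combines several levels $\tau_j$, each with its own intercept and all with the same slope (Zou and Yuan 2008). Its Bayesian version (BCQR), due to Huang and Chen (2015), models the errors by a mixture of asymmetric Laplace densities (ALD),

$$
\psi_{\sigma,\tau}(y)=\frac{\tau(1-\tau)}{\sigma}\exp\{-\rho_\tau(y/\sigma)\}.
$$

Arnroth and Jin (2025) added a prior on the number of components. Their main result, Theorem 2 of that article, gives the rate $n^{-1/2}\log n$ when the truth belongs to the model and the priors satisfy positivity and tail conditions. By the authors' account, the proofs in their supplement adapt those of Scricciolo (2011), and the asymmetry parameters make the calculations long, particularly those for covering numbers.

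The usual route to such rates goes through the general theorem of Ghosal, Ghosh, and van der Vaart (2000); see, for example, Kruijer, Rousseau, and van der Vaart (2010). That theorem rests on tests against Hellinger balls and a probabilistic lower bound for the marginal likelihood. Applying it requires entropy estimates and bounds on two moments of a log-likelihood ratio. Guha, Ho, and Nguyen (2021) obtained the Wasserstein rate $(\log n/n)^{1/2}$ for mixtures of finite mixtures. They assume a compact parameter set and a differentiable kernel, which excludes the present model.

Our proof uses one pointwise bound on the posterior, one Lipschitz bound in total variation, and a count of grid cells in a cube. Replacing the true likelihood by the marginal likelihood costs only a power of $n$. We can therefore use a grid so fine that, even after paying this cost, the laws of the *whole sample* within a cell are interchangeable. Such a refinement changes the logarithm of the number of cells only by a constant factor. Each cell is then a single alternative, and $\min(x,y)\le\sqrt{xy}$ takes the place of testing theory. Moreover, we approximate a mixture only by one with the same number of components, so different asymmetry parameters are never compared.

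The ingredients have precedents. Replacing the true law by a local prior average in total variation is Le Cam's device (Le Cam 1973, 1986). See Kleijn (2017, Section 2.3 and Lemma 3.3), whose remote contiguity also covers the approximate domination used here. Discarding sets of small prior mass follows Barron, Schervish, and Wasserman (1999). Summing square roots over cells is familiar from Walker (2004). The closest argument is that of Birgé (2015), who sums affinities for a countable model and passes to general models through Le Cam's theorem on mixtures over Hellinger balls. Our contribution is to show that for BCQR the countable argument already gives the full rate.

Section 2 fixes notation. Sections 3 and 4 state the results for finite and infinite mixtures, and Section 5 discusses them. All proofs are in the Supplemental that follows Section 5. The main theorem needs only Sections S1, S2.1 and S2.2.

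## 2. Preliminaries

The pairs $(\boldsymbol x_i,Y_i)$ are independent. The law $Q_i$ of $\boldsymbol x_i$ does not depend on the parameter and is supported on $[-C_x,C_x]^p$. It may be a point mass, so both fixed and random designs are allowed. A parameter $\eta$ determines a slope $\boldsymbol\beta$ and an error density $f_\eta$. The sample has density

$$
L_\eta=\prod_{i=1}^n f_\eta(y_i-\boldsymbol x_i^T\boldsymbol\beta)
$$

with respect to $\prod_i dQ_i(\boldsymbol x_i)\,dy_i$. Integrals of functions of the sample are taken with respect to this measure. The true parameter is $\eta_0$, with sample density $L_0$ and expectation $E_0$.

For a prior $\pi$, put $m_A=\int_A L_\eta\,d\pi(\eta)$, and let $m$ be the same integral over all parameters. The posterior is $\Pi_n(A)=m_A/m$.

With $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, define

$$
h_i^2(\eta)=\int d_H^2\big(f_\eta(\cdot-\boldsymbol x^T\boldsymbol\beta),\,f_{\eta_0}(\cdot-\boldsymbol x^T\boldsymbol\beta_0)\big)\,dQ_i(\boldsymbol x),
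\qquad d_n^2(\eta)=\frac1n\sum_{i=1}^n h_i^2(\eta).
$$

If all covariates equal one fixed vector, the responses are i.i.d. and $d_n$ is the Hellinger distance to the true density, as in the formulation of Arnroth and Jin (2025). By independence,

$$
\int\sqrt{L_0L_\eta}=\prod_{i=1}^n\{1-h_i^2(\eta)/2\}\le e^{-nd_n^2(\eta)/2}. \tag{1}
$$

We say that the posterior *converges at rate* $\varepsilon_n$ if, for some constant $M$,

$$
E_0\,\Pi_n\{\eta:d_n(\eta)>M\varepsilon_n\}=O(n^{-2}). \tag{2}
$$

The bound is summable, so the posterior probability in (2) then tends to zero almost surely as well as in probability.

The total variation distance between probability densities is $V(f,g)=\int(f-g)_+=\frac12\|f-g\|_1$. It is jointly convex, and subadditive over products. For vectors, $|\cdot|$ is the maximum norm. The symbol $\lesssim$ means inequality up to a constant, and all intervals have positive length.

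## 3. Finite mixtures

### 3.1. Arbitrary asymmetry

For each $k$, fix any numbers $\tau_{k,1},\dots,\tau_{k,k}\in(0,1)$. Let $\eta=(k,\sigma,\boldsymbol\beta,\boldsymbol\theta,\boldsymbol w)$, where $\boldsymbol\theta\in\mathbb R^k$ and $\boldsymbol w$ is a probability vector, and set

$$
f_\eta(y)=\sum_{j=1}^k w_j\,\psi_{\sigma,\tau_{k,j}}(y-\theta_j). \tag{3}
$$

We write $K$ for the number of components under the prior. For two parameters with the same $k$, let $|\eta-\eta'|$ be the largest absolute difference between their $2k+p+1$ real coordinates. The size of a parameter is

$$
R(\eta)=\max\{e^k,\ \sigma,\ 1/\sigma,\ |\boldsymbol\beta|,\ |\boldsymbol\theta|\}.
$$

**Theorem 1.** *Let the covariates be bounded and let $\eta_0$ be a parameter of model (3) with $k_0$ components. Suppose that, for some $a,s>0$,*

*(P1) $\pi(K=k_0,\ |\eta-\eta_0|\le\delta)\ge\delta^a$ for all small $\delta>0$;*

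*(P2) $\pi(R>r)\le r^{-s}$ for all large $r$.*

*Then the posterior converges at rate $n^{-1/2}\log n$.*

See Section S2.1 for the proof.

### 3.2. Fixed and structured asymmetry

Arnroth and Jin (2025) consider two cases of (3). Under *fixed asymmetry*, every $\tau_{k,j}$ equals a known $\tau$. Under *structured asymmetry*, which is BCQR, $\tau_{k,1},\dots,\tau_{k,k}$ form the equidistant grid on a known interval $[\underline\tau,\overline\tau]\subset(0,1)$. In both cases the prior is built in two stages:

- $K$, $\sigma\sim G$ and $\boldsymbol\beta\sim W$ are drawn independently.
- Given these, the intercepts are drawn i.i.d. from $H$, and the weights are drawn independently from a law depending only on $K$.

The scale and slope priors are subject to the following conditions.

(A) $G$ has a continuous positive density on an interval containing $\sigma_0$. For some $c_1,\gamma,\varpi>0$, we have $G(t)\lesssim e^{-c_1t^{-\gamma}}$ as $t\to0$ and $1-G(t)\lesssim t^{-\varpi}$ as $t\to\infty$.

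(B) $W$ is supported on a cube $[-B,B]^p$ and, for some $a'>0$,

$$
W(|\boldsymbol\beta-\boldsymbol\beta_0|\le\delta)\ge\delta^{a'}\quad\text{for all small }\delta>0. \tag{4}
$$

The next result covers Theorems 1 and 2 of Arnroth and Jin (2025), with (4) made explicit.

**Theorem 2.** *Consider fixed or structured asymmetry with bounded covariates. Let the truth be a member of the model with $k_0$ components of positive weight. Suppose that*

*(i) $G$ satisfies (A) and $W$ satisfies (B);*

*(ii) $0<\pi(K=k)\lesssim e^{-bk}$ for all $k$ and some $b>0$;*

*(iii) given $K=k$, the weights have a Dirichlet law with any positive parameters;*

*(iv) $H$ has a continuous positive density on an interval containing the true intercepts, and $H(|\theta|>t)\lesssim e^{-c_2t^{\vartheta}}$ for some $c_2,\vartheta>0$.*

*Then the posterior converges at rate $n^{-1/2}\log n$.*

See Section S2.2 for the proof. The original bounds on the Dirichlet parameters are not needed.

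**Remark.** The printed condition (B) of Arnroth and Jin asks only for compact support, which cannot suffice. Take $p=1$, $x_i\equiv1$, $k_0=1$, $\theta_0=0$ and $\beta_0=B=3$, with $H$ and $W$ uniform on $[-1,1]$. Every response density generated by the prior decreases on $[2,3]$, while the true one strictly increases there. The posterior therefore stays a fixed distance from the truth.

Condition (4) is a mild repair. It holds if $W$ has a density bounded below near $\boldsymbol\beta_0$. It also holds at $W$-almost every $\boldsymbol\beta_0$ for *any* compactly supported $W$. Indeed, the dyadic cubes of side $2^{-l}$ and mass below $2^{-l(p+1)}$ have total mass $O(2^{-l})$, so the Borel–Cantelli lemma applies.

In the i.i.d. formulation with a single covariate value, a change of slope can be absorbed into the intercepts. There (4) can be dropped whenever $\boldsymbol\beta_0$ is in the support of $W$ and the true intercepts are interior to the interval in (iv): move $\boldsymbol\beta_0$ to a nearby point at which (4) holds.

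## 4. Infinite mixtures

Now let $\tau\in(0,1)$ be known, $\eta=(F,\sigma,\boldsymbol\beta)$ and $f_\eta=F*\psi_{\sigma,\tau}$. Under the prior, independently,

- $F$ is a Dirichlet process with finite base measure $\alpha$;
- $\sigma\sim G$ and $\boldsymbol\beta\sim W$.

**Theorem 3.** *Let the covariates be bounded and let the truth be $(F_0,\sigma_0,\boldsymbol\beta_0)$, where $F_0(|\theta|>t)\lesssim e^{-c_0t}$ for some $c_0>0$. Suppose that*

*(i) $\alpha$ has a continuous positive density with $\alpha'(\theta)\gtrsim e^{-c_3|\theta|}$ for some $c_3>0$;*

*(ii) $G$ is supported on $[\underline\sigma,\overline\sigma]\subset(0,\infty)$ and has a continuous positive density on an interval containing $\sigma_0$;*

*(iii) $W$ satisfies (B).*

*Then the posterior converges at rate $n^{-1/4}(\log n)^{1/2}$.*

See Section S2.3 for the proof. Theorem 3 of Arnroth and Jin (2025) has the rate $n^{-1/4}(\log n)^{5/4}$, and their assumption on $\alpha$ implies (i). With a single covariate value, (4) can always be dropped here, by moving $\boldsymbol\beta_0$ and translating $F_0$.

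## 5. Discussion

The proof of Theorem 1 shows where the two logarithms in $n\varepsilon_n^2=(\log n)^2$ come from. The prior allows us to discard mixtures with more than a multiple of $\log n$ components. Each remaining coordinate then needs a number of grid values polynomial in $n$. We do not claim that the rates are sharp. For instance, Gao and van der Vaart (2016) obtain $(\log n/n)^{3/8}$ for Dirichlet mixtures of the standard Laplace kernel when the true mixing distribution and the base measure have compact support.

The argument also handles unknown asymmetry in finite mixtures, an extension proposed by Arnroth and Jin (2025). Append $\ell_j=\log\{\tau_j/(1-\tau_j)\}$, $j\le k$, to $\eta$, and include $\max_j|\ell_j|$ in $R$. The score

$$
\partial_\ell\log\psi_{\sigma,\tau}(y)=1-2\tau-\tau(1-\tau)y/\sigma
$$

has mean absolute value at most 2, because $\tau(1-\tau)\int|y/\sigma|\,\psi_{\sigma,\tau}(y)\,dy=\tau^2+(1-\tau)^2$. Changing $\ell$ by $\Delta$ therefore moves the kernel by at most $|\Delta|$ in total variation. Lemma 2 below holds with $\kappa+1$ in place of $\kappa$, and the grid has $3k+p+1$ coordinates. Nothing else changes, so Theorem 1 remains true under (P1) and (P2) for the enlarged parameter.

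## Supplemental

Throughout, $n$ is large. The letter $C$ denotes constants that may change from line to line and depend on neither $n$ nor $M$.

### S1. Two lemmas

**Lemma 1.** *Let $A=\{\eta:d_n(\eta)>\varepsilon\}$, let $\eta_1,\dots,\eta_N\in A$ and let $\lambda>0$. Suppose that $q,g\ge0$ are measurable functions of the sample such that*

*(a) $q\le\min(L_0,\lambda m)$;*

*(b) $m_A\le g+\lambda\sum_{j=1}^N L_{\eta_j}$ wherever $q>0$.*

*Then*

$$
E_0\Pi_n(A)\le\Big(1-\int q\Big)+\lambda\int g+\lambda Ne^{-n\varepsilon^2/2}.
$$

*Proof.* Since $m_A\le m$, we have $L_0\Pi_n(A)\le(L_0-q)+q\,m_A/m$. Wherever $q>0$,

$$
q\,\frac{m_A}{m}\le\min(L_0,\lambda m_A)
\le\lambda g+\sum_j\min(L_0,\lambda^2L_{\eta_j})
\le\lambda g+\lambda\sum_j\sqrt{L_0L_{\eta_j}}.
$$

Integrate and apply (1). ∎

**Lemma 2.** *Let $\kappa=3+pC_x$. If $\eta$ and $\eta'$ in model (3) have the same $k$, then*

$$
V(L_\eta,L_{\eta'})\le\kappa\,n\,R(\eta)\,|\eta-\eta'|.
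$$

*Proof.* The check loss is nonnegative, positively homogeneous and 1-Lipschitz. Hence, for $\sigma\le\sigma'$ and all $y$,

$$
\psi_{\sigma',\tau}(y-\mu')\ge\frac{\sigma}{\sigma'}\,e^{-|\mu-\mu'|/\sigma'}\,\psi_{\sigma,\tau}(y-\mu).
$$

If two densities satisfy $g\ge tf$ with $t\le1$, then $V(f,g)\le1-t$. So, for either order of the scales,

$$
V\big(\psi_{\sigma,\tau}(\cdot-\mu),\psi_{\sigma',\tau}(\cdot-\mu')\big)\le\frac{|\sigma-\sigma'|+|\mu-\mu'|}{\max(\sigma,\sigma')}.
$$

The $j$th components of the two mixtures share the asymmetry $\tau_{k,j}$, and their locations $\theta_j+\boldsymbol x^T\boldsymbol\beta$ differ by at most $(1+pC_x)|\eta-\eta'|$. For one observation, changing the kernels thus costs at most $(2+pC_x)|\eta-\eta'|/\sigma$, and changing the weights costs at most $k|\eta-\eta'|$. Both $1/\sigma$ and $k$ are at most $R(\eta)$. Sum over the $n$ observations. ∎

### S2. Proofs of the theorems

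#### S2.1. Proof of Theorem 1

We apply Lemma 1 with $\varepsilon=Mn^{-1/2}\log n$ and $\lambda=n^{3a}$.

*Choice of $q$.* Let $U=\{K=k_0,\ |\eta-\eta_0|\le n^{-3}\}$ and $q=\min\{L_0,\ m_U/\pi(U)\}$. By (P1), $\pi(U)\ge1/\lambda$, so (a) holds. By convexity and Lemma 2,

$$
1-\int q=V\big(L_0,\ m_U/\pi(U)\big)\le\sup_{\eta\in U}V(L_0,L_\eta)\le\kappa R(\eta_0)\,n^{-2}.
$$

*Choice of $g$.* Let $r=n^u$ with $u=\max\{(3a+2)/s,\ 3a+3\}$. On $\{R\le r\}$ we have $k\le\log r$, and every real coordinate lies in $[-r,r]$. Split $A\cap\{R\le r\}$ first by the value of $k$ and then by a grid of mesh $r^{-2}$. The number of nonempty cells $A_1,\dots,A_N$ satisfies

$$
N\le(\log r)\,(3r^3)^{2\log r+p+1}\le e^{C(\log n)^2}.
$$

Pick any $\eta_j\in A_j$ and put

$$
g=m_{\{R>r\}}+\sum_{j=1}^N\int_{A_j}(L_\eta-L_{\eta_j})_+\,d\pi(\eta).
$$

Then $m_A\le g+\sum_j\pi(A_j)L_{\eta_j}$, so (b) holds. By Fubini's theorem, (P2) and Lemma 2,

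$$
\lambda\int g\le n^{3a}\big(r^{-s}+\kappa\,n\,r\cdot r^{-2}\big)\le(1+\kappa)\,n^{-2}.
$$

Lemma 1 now gives

$$
E_0\Pi_n(A)\le Cn^{-2}+n^{3a}\,e^{(C-M^2/2)(\log n)^2},
$$

which is $O(n^{-2})$ for large $M$. ∎

#### S2.2. Proof of Theorem 2

We check the two conditions of Theorem 1. The scale, intercept and weight priors have continuous positive densities at the true values, at least on one side. Independence and (4) give

$$
\pi(K=k_0,\ |\eta-\eta_0|\le\delta)\gtrsim\delta\cdot\delta^{k_0}\cdot\delta^{k_0-1}\cdot\delta^{a'},
$$

which implies (P1). For large $r>B$, a union bound gives

$$
\begin{aligned}
\pi(R>r)&\le\pi(K>\log r)+G(1/r)+\{1-G(r)\}+E_\pi(K)\,H(|\theta|>r)\\
&\lesssim r^{-b}+e^{-c_1r^\gamma}+r^{-\varpi}+e^{-c_2r^\vartheta},
\end{aligned}
$$

which implies (P2). ∎

#### S2.3. Proof of Theorem 3

Restrict the parameters to $\sigma\in[\underline\sigma,\overline\sigma]$ and $|\boldsymbol\beta|\le B$. Put

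$$
\delta=n^{-1/2}\log n,\qquad T=u\log n,\qquad\Omega=\{\max_i|y_i|\le T\},
$$

where the constant $u$ is fixed below. Note that $(T/\delta)\log n=un\delta$. We apply Lemma 1 with $\varepsilon=M\sqrt\delta$.

*Choice of $q$.* Let

$$
q=1_\Omega\prod_{i=1}^n\int_{[-T,T]}\psi_{\sigma_0,\tau}(y_i-\boldsymbol x_i^T\boldsymbol\beta_0-\theta)\,dF_0(\theta)\le L_0.
$$

Then $1-\int q$ is the probability that some response or some latent location falls outside $[-T,T]$. These variables have exponential tails, uniformly in $i$. Fix $u$ so large that $1-\int q=O(n^{-2})$.

Partition $[-T,T]$ into $J=\lceil2T/\delta\rceil$ intervals $I_1,\dots,I_J$ of equal length. Let $I_0=[-T,T]^c$ and $v_j=F_0(I_j)$, and define

$$
U=\big\{|\sigma-\sigma_0|\le1/n,\ \ |\boldsymbol\beta-\boldsymbol\beta_0|\le1/n,\ \ F(I_j)\ge v_j/(1+\delta)\text{ for all }j\big\}.
$$

If $\eta\in U$, $|y|\le T$ and $\theta,\theta'\in I_j$ with $j\ge1$, then

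$$
\big|\log\psi_{\sigma_0,\tau}(y-\boldsymbol x^T\boldsymbol\beta_0-\theta)-\log\psi_{\sigma,\tau}(y-\boldsymbol x^T\boldsymbol\beta-\theta')\big|\le C(\delta+T/n)\le C\delta.
$$

Comparing the two mixtures interval by interval gives $q\le e^{Cn\delta}L_\eta$ for every $\eta\in U$. Hence $q\le e^{Cn\delta}m/\pi(U)$.

To bound $\pi(U)$, write $F(I_j)=Z_j/\sum_{l=0}^JZ_l$, where the $Z_j$ are independent gamma variables with shapes $\alpha_j=\alpha(I_j)$. By (i), $n^{-C}\le\alpha_j\le\alpha(\mathbb R)$. Let $\zeta=\delta/(2J+2)$. The condition on $F$ holds if $Z_j\in[v_j+\zeta,v_j+2\zeta]$ for all $j$, since then $\sum_l Z_l\le1+\delta$. On $[\zeta,2]$, each density $\alpha_jz^{\alpha_j-1}e^{-z}/\Gamma(\alpha_j+1)$ is at least $n^{-C}$. Together with (ii) and (4), this yields

$$
\pi(U)\ge n^{-C}(\zeta n^{-C})^{J+1}\ge e^{-Cn\delta},
$$

a variant of the Dirichlet bound of Ghosal, Ghosh, and van der Vaart (2000). Thus (a) holds for every $\lambda\ge e^{Cn\delta}$.

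*Choice of $g$.* The bounds $\psi_{\sigma,\tau}\le1/\underline\sigma$ and $\psi_{\sigma,\tau}(y)\le e^{|y-y'|/\underline\sigma}\psi_{\sigma,\tau}(y')$ are preserved by mixing. So $f_\eta\le1/\underline\sigma$, and $\log f_\eta$ is Lipschitz with constant $1/\underline\sigma$. On $\Omega$, all residuals $y_i-\boldsymbol x_i^T\boldsymbol\beta$ lie in $[-2T,2T]$. Let $D=\{\eta:f_\eta(0)<e^{-n}\}$ and $g=1_\Omega m_D$. Then

$$
\int g\le\big(2Te^{-n+2T/\underline\sigma}\big)^n\le e^{-n}.
$$

Following the count of Lipschitz functions in Kolmogorov and Tikhomirov (1961), split $A\setminus D$ into cells according to the integers

$$
\lfloor\beta_l/\delta\rfloor\quad(1\le l\le p),\qquad\lfloor\delta^{-1}\log f_\eta(j\delta)\rfloor\quad(j\in\mathbb Z,\ |j|\le2T/\delta).
$$

The slope entries and the entry for $j=0$ take at most $n^C$ values together. Entries for consecutive $j$ differ by at most $1+1/\underline\sigma$. The number of nonempty cells is therefore $N\le n^Ce^{CT/\delta}\le e^{Cn\delta}$.

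For $\eta,\eta'$ in the same cell, $|\boldsymbol\beta-\boldsymbol\beta'|\le\delta$ and $|\log f_\eta-\log f_{\eta'}|\le C\delta$ on $[-2T,2T]$. Hence $L_\eta\le e^{Cn\delta}L_{\eta'}$ on $\Omega$. Choosing one point from each cell gives (b) for every $\lambda\ge e^{Cn\delta}$.

With $\lambda=e^{Cn\delta}$ for a sufficiently large $C$, Lemma 1 gives

$$
E_0\Pi_n(A)\le O(n^{-2})+e^{Cn\delta-n}+e^{(2C-M^2/2)n\delta}.
$$

This is $O(n^{-2})$ for large $M$, and $\sqrt\delta=n^{-1/4}(\log n)^{1/2}$. ∎
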